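\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\rv}{\boldsymbol{\rho}}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Convergence of Spiral Trajectories on Riemannian Manifolds]
{Description of Convergence for Spiral Trajectories on Closed Riemannian Manifolds Based on the First Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the growth of the first curvature $\kappa$ forces a trajectory to converge, if no equation of motion is given and the state space is a closed connected Riemannian manifold $M$. We consider spirals: curves of order $2m\leqslant\dim M$ whose first curvature increases to infinity and whose curvature ratios $\kappa_{2j}/\kappa_{2j+1}$ are constant. In Euclidean space they always converge. With $\kappa$ prescribed as a function of arc length and the ratios fixed, we show that
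(i) for $m\geqslant2$, all spirals converge if and only if $M$ has constant sectional curvature or $\int\kappa^{-2}ds<\infty$;
(ii) for $m=1$, all spirals converge if $M$ is locally symmetric or $\int\kappa^{-3}ds<\infty$, and this condition is necessary on every surface and, in higher dimensions, for an open dense set of metrics.
The underlying estimates also give a sufficient condition for the stability of nonlinear time-varying systems.
\end{abstract}

\maketitle

\section{Introduction}

The curvatures of a trajectory can be measured without knowing the equation that produces it, so it is natural to ask what they say about stability. For $\dot r=Ar$ in $\R^n$ with $A$ invertible, Wang, Sun, Huang and Song \cite{W2} proved that the zero solution is asymptotically stable once the first curvature tends to infinity for a set of initial values of positive measure. Low dimensions and the torsion are treated in \cite{W1,W3}. The paper \cite{W2} ends by proposing a similar description for nonlinear control.

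A controlled trajectory may be an arbitrary curve, and its state space need not be flat. In the plane, the first difficulty is met by the Tait--Kneser theorem (see \cite{GTT}): the osculating circles of a curve with increasing curvature are nested, so the curve converges if its curvature increases to infinity. Zubelevich \cite{Z} gave curvature conditions for a curve to be unbounded in $\R^3$ or bounded in $\R^4$. We show that the convergence principle usually fails on a curved state space, and we find the rate of growth that restores it.

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $n\geqslant2$, and $s$ is arc length. A curve is \emph{$d$-regular} if its curvatures $\kappa_1,\dots,\kappa_{d-1}$ are positive. It has \emph{order $d$} if in addition $\kappa_d\equiv0$, which is automatic for $d=n$.

\begin{defn}
A \emph{spiral} is a smooth unit speed curve $r:[0,+\infty)\to M$ of even order $2m$, whose first curvature $\kappa=\kappa_1$ is nondecreasing and tends to $+\infty$, and whose ratios $b_j=\kappa_{2j}/\kappa_{2j+1}$ $(1\leqslant j<m)$ are constant. It \emph{converges} if $\lim_{s\to+\infty}r(s)$ exists, and \emph{diverges} otherwise.
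\end{defn}

Spirals in Euclidean space always converge. Our principal theorem describes what happens on $M$.

\begin{thm}\label{thm main}
Let $2\leqslant 2m\leqslant n$. Fix positive constants $b_1,\dots,b_{m-1}$ and a smooth positive nondecreasing function $\kappa(s)\to+\infty$, and consider the spirals of order $2m$ with these data.

$(1)$ For $m\geqslant2$, they all converge if and only if
\[
M\text{ has constant sectional curvature},\quad\text{or}\quad\int_0^{+\infty}\frac{ds}{\kappa^2(s)}<+\infty .
\]

$(2)$ For $m=1$, they all converge if
\[
M\text{ is locally symmetric},\quad\text{or}\quad\int_0^{+\infty}\frac{ds}{\kappa^3(s)}<+\infty .
\]
This condition is necessary for every metric if $n=2$, and for a $C^\infty$ open dense set of metrics if $n\geqslant3$.

Wherever necessity is asserted and the condition fails, there is one choice of the curvature functions, with all $\kappa_i/\kappa$ $(i<2m)$ between two positive constants, for which the spiral diverges for a set of initial frames of positive measure.
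\end{thm}

In particular, for $n\neq3$ the convergence of all spirals characterizes the spaces of constant curvature.

The integral conditions extend beyond spirals. For a $2m$-regular curve define the \emph{radii} $\rv=(\rho_1,\dots,\rho_m)$ by
\[
\rho_1=\frac1{\kappa_1},\qquad \rho_{j+1}=\frac{\kappa_{2j}}{\kappa_{2j+1}}\,\rho_j .
\]
Put $q=3$ if $m=1$ and $q=2$ if $m\geqslant2$, and let
\begin{equation}\label{Gamma}
\Gamma(r)=\sup\|\rv\|+\int\bigl(\|\rv'\|+\rho_m\kappa_{2m}+\|\rv\|^q\bigr)\,ds ,
\end{equation}
where the term $\|\rv\|^q$ is omitted if $M$ has constant curvature.

\begin{thm}\label{thm stable}
$(1)$ Every $2m$-regular curve $r:[0,\ell)\to M$, $\ell\leqslant+\infty$, satisfies $\diam r\leqslant C\,\Gamma(r)$, where $C$ depends only on $M$. If $\Gamma(r)<+\infty$ and $\rv\to0$ as $s\to\ell$, then $r$ converges.

$(2)$ Let $p$ be an equilibrium of a smooth system $\dot r=f(t,r)$ on $M$, whose nonconstant trajectories starting near $p$ have nonzero speed and are $2m$-regular. If $\Gamma(r)\to0$ as $r(0)\to p$, then $p$ is stable. If moreover $f$ is autonomous, $p$ is an isolated equilibrium, and $\rv\to0$ along these trajectories, then $p$ is asymptotically stable.
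\end{thm}

By Theorem \ref{thm main}, the exponent $q$ in (1) cannot be increased in general. On a surface we can also say where the divergent spirals go.

\begin{thm}\label{thm surface}
Let $M$ be a closed oriented surface with Gauss curvature $K$, and let $r$ be a spiral with $\int_0^{+\infty}\kappa^{-3}ds=+\infty$.

$(1)$ If $r$ converges, its limit is a critical point of $K$.

$(2)$ Suppose that $\int_0^{+\infty}\kappa^{-N}ds<+\infty$ for some $N$. Then $K(r(s))$ has a limit $K_\infty$. If $K_\infty$ is a regular value of $K$, the limit set of $r$ is a whole connected component of the curve $\{K=K_\infty\}$. If the critical set of $K$ has zero area, then for the given $\kappa$ this happens for almost every initial frame.
\end{thm}

For a large \emph{constant} $\kappa$ on a surface, the drift along the level curves of $K$ is known from the theory of strong magnetic fields; see Arnold \cite{Ar}, Castilho \cite{Ca}, and Asselle and Benedetti \cite{AB}. We rederive it, and the proof of Theorem \ref{thm surface}(2) uses an adiabatic invariant in the manner of Kruskal \cite{Kr}. The faster drift behind Theorem \ref{thm main}(1) comes from the curvature tensor itself rather than from its derivative. Holonomy turns the direction of this drift much faster than the drift moves the curve. We cancel the holonomy by constructing a closed curve with prescribed radii and zero area, and then use preservation of volume to make the drift recur. Producing Lie brackets by oscillating inputs is a standard idea of geometric control; see \cite{Liu}.

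Section \ref{s2} collects the background, and Section \ref{s3} proves Theorem \ref{thm stable}. Section \ref{s4} studies one turn of a spiral. Spirals of order two, including Theorem \ref{thm surface}, are treated in Section \ref{s5}, and those of higher order in Section \ref{s6}. Examples and concluding comments occupy Sections \ref{s7} and \ref{s8}.

\section{Preliminaries}\label{s2}

A prime denotes the covariant derivative with respect to $s$. The curvature tensor $R$ is normalized so that $\langle R(X,Y)Y,X\rangle$ is the sectional curvature for orthonormal $X,Y$. The standard basis of $\R^n$ is $e_1,\dots,e_n$. We regard closed manifolds as embedded in Euclidean spaces, so that expressions such as $y+\e Z(y)+O(\e^2)$ make sense. The geometric facts below are in \cite{Gl,KN}.

\subsection{Stability and Curvatures}

\begin{defn}
An equilibrium $p$ is \emph{stable} if, for each neighborhood of $p$, all trajectories with $r(0)$ close enough to $p$ remain in that neighborhood for $t\geqslant0$. It is \emph{asymptotically stable} if, in addition, all trajectories starting near $p$ converge to $p$.
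\end{defn}

A $d$-regular curve carries orthonormal fields $H_1=r',H_2,\dots,H_d$ with
\begin{equation}\label{Frenet}
H_i'=-\kappa_{i-1}H_{i-1}+\kappa_iH_{i+1}\quad(i<d),\qquad H_d'=-\kappa_{d-1}H_{d-1}+H_\perp .
\end{equation}
Here $\kappa_0=0$, the field $H_\perp$ is orthogonal to all $H_i$, and $\kappa_d=\|H_\perp\|$. A curve of order $d$ is determined by its curvatures and its initial frame.

\subsection{Development of Curves}

Let $\Pi:O(M)\to M$ be the bundle of orthonormal frames $u:\R^n\to T_pM$, and let $\mu$ be its natural probability measure. For $y\in\R^n$, let $B(y)$ be the horizontal vector field with $\Pi_*B(y)=uy$ at $u$. Write $B_i=B(e_i)$ and $R_u(y,z)=u^{-1}R(uy,uz)u$. For $\Omega\in\so(n)$, let $\Omega^*$ be the generator of $u\mapsto u\exp(t\Omega)$. The fields $B(y)$ and $\Omega^*$ preserve $\mu$, and
\begin{equation}\label{brackets}
[\Omega^*,B(y)]=B(\Omega y),\qquad [B(y),B(z)]=-R_u(y,z)^*\ \text{ at }u .
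\end{equation}

\begin{defn}
Let $z$ be a piecewise smooth path in $\R^n$. Its \emph{development} from a given frame is the curve $r=\Pi u$, where $\dot u=B(\dot z)$. If $z$ is defined on a compact interval, $D_z:O(M)\to O(M)$ denotes the map from the initial to the final frame. For a segment with increment $y$ we write $S_y$ instead.
\end{defn}

The frame $u$ is parallel along $r$, so $r$ has the same speed and curvatures as $z$. The maps $D_z$ preserve $\mu$. Also $\Pi S_y(u)=\exp(uy)$ and $S_{-y}=S_y^{-1}$.

\subsection{Constant Curvature and Local Symmetry}

\begin{prop}[Cartan]\label{Cartan}
If $n\geqslant3$ and $R_u(e_1,e_2)e_3=0$ for all $u\in O(M)$, then $M$ has constant sectional curvature.
\end{prop}

\begin{proof}
For a unit vector $X$, the symmetric form $\langle R(X,Y)Z,X\rangle$ on $X^\perp$ vanishes on orthogonal pairs, so it is a multiple of the metric. Thus planes with a common line have equal curvature, and so do all planes at a point. Schur's theorem finishes the proof.
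\end{proof}

\begin{prop}[\cite{KN}]\label{symmetric}
Suppose that $M$ is locally symmetric, that is, $\nabla R=0$. If two frames $u,v$ of its universal cover satisfy $R_u=R_v$, then an isometry of the cover takes $u$ to $v$.
\end{prop}

\section{Motion of the Center}\label{s3}

In $\R^{2m}$, the point $r+\sum_j\rho_jH_{2j}$ is the instantaneous center of rotation of the Frenet frame. We compute the velocity of its counterpart on $M$.

\begin{lem}\label{center}
Let $W$ be a vector field along a unit speed curve $r$, and put $E=r'+W'$ and $c=\exp_rW$. Let a hat denote parallel transport from $r$ to $c$ along $t\mapsto\exp_r(tW)$. Then, uniformly for bounded $\|W\|$,
\[
c'=\hat E-\tfrac13R(\hat H_1,\hat W)\hat W+\tfrac14(\nabla_{\hat W}R)(\hat H_1,\hat W)\hat W+O\bigl(\|W\|^4+\|W\|^2\|E\|\bigr),
\]
where $H_1=r'$.
\end{lem}

\begin{proof}
We have $c'=Y(1)$, where $Y$ is the Jacobi field along $\exp_r(tW)$ with initial value $H_1$ and initial derivative $E-H_1$. Transport everything to $c$. The Jacobi equation becomes $\ddot Y+\mathcal R(t)Y=0$, where
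\[
\mathcal R(t)=R(\cdot,\hat W)\hat W-(1-t)(\nabla_{\hat W}R)(\cdot,\hat W)\hat W+O(\|W\|^4).
\]
Hence $Y(t)=(1-t)\hat H_1+O(\|W\|^2+\|E\|)$. Substitute both expansions into
$Y(1)=\hat E-\int_0^1(1-t)\mathcal R(t)Y(t)\,dt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm stable}]
Since $M$ is bounded, for the diameter estimate we may assume that $\sup\|\rv\|$ is small. For convergence we may assume this after discarding an initial arc. It then suffices for (1) to find a curve $c$ at distance $O(\|\rv\|)$ from $r$, whose speed is at most a constant times the integrand in \eqref{Gamma}.

For $W=\sum_j\rho_jH_{2j}$, equations \eqref{Frenet} and the definition of the radii give
\begin{equation}\label{E}
E=r'+W'=\sum_j\rho_j'H_{2j}+\rho_mH_\perp .
\end{equation}
By Lemma \ref{center}, $\|c'\|=O(\|\rv'\|+\rho_m\kappa_{2m}+\|\rv\|^2)$. This is the required bound when $q=2$.

For $m=1$, write $\rho=\rho_1$ and take instead $W=\rho H_2+\frac13\rho^3R(H_1,H_2)H_1$. By \eqref{Frenet},
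\[
\bigl(R(H_1,H_2)H_1\bigr)'=\kappa_1R(H_1,H_2)H_2+O(1+\kappa_2),
\]
and therefore
\[
E=\tfrac13\rho^2R(H_1,H_2)H_2+O(|\rho'|+\rho\kappa_2+\rho^3).
\]
The terms of order $\rho^2$ in Lemma \ref{center} cancel, which leaves $\|c'\|=O(|\rho'|+\rho\kappa_2+\rho^3)$.

Now let $M$ have constant curvature $k$. Lift $r$ to the universal cover and use $W$ as in \eqref{E}. If $k=0$, take $c=r+W$, so that $c'=E$. Otherwise realize the cover in the quadric $\langle y,y\rangle=1/k$ of Euclidean or Minkowski space. Since $W\perp r'$, the ambient derivative of $r+W$ is again $E$. For $|k|\|W\|^2\leqslant\frac12$, the point $c=(r+W)/\sqrt{1+k\|W\|^2}$ lies in the cover at distance $O(\|W\|)$ from $r$, and
\[
\|c'\|^2=\frac{\|E\|^2}{1+k\|W\|^2}-\frac{k\langle E,W\rangle^2}{(1+k\|W\|^2)^2}\leqslant4\|E\|^2 .
\]
This proves (1).

Stability in (2) follows from $d(r(t),p)\leqslant d(r(0),p)+C\,\Gamma(r)$. Under the additional assumptions, a trajectory starting near $p$ converges to a point near $p$. That point is an equilibrium, so it is $p$.
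\end{proof}

\begin{rem}
Thin helices in a flat torus show that the term $\rho_m\kappa_{2m}$ cannot be dropped. Helices are also the typical trajectories of the unstable linear system with
$A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)\oplus\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
Their first curvature is a positive constant, so part (1) of \cite[Theorem 1.1]{W2} needs a further hypothesis, such as the invertibility of $A$. We do not use that statement.
\end{rem}

\section{One Turn of a Spiral}\label{s4}

Fix a smooth, $L$-periodic, unit speed curve $x(\theta)$ in $\R^n$, which we call a \emph{loop}. In this section the constants may depend on $M$ and $x$, but not on the frame or on the function $\kappa$.

\subsection{The Return Map}

For $0\leqslant\e\leqslant1$ put
\[
\Psi_\e=S_{-\e x(0)}\circ D_{\e x|_{[0,L]}}\circ S_{\e x(0)} .
\]
This map develops the path that goes from $0$ to $\e x(0)$, once around $\e x$, and back to $0$.

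\begin{lem}\label{return}
For every smooth function $\phi$ on $O(M)$,
\begin{equation}\label{chen}
\begin{aligned}
\phi\circ\Psi_\e=\phi&+\e^2\sum_{i,j}\Bigl(\oint x_i\,dx_j\Bigr)B_iB_j\phi\\
&-\e^3\sum_{i,j,k}\Bigl(\oint x_ix_k\,dx_j\Bigr)B_iB_jB_k\phi+O(\e^4).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{drift}
\Pi\Psi_\e(u)=\Pi u+\e^3V_3(u)+\e^4V_4(u)+O(\e^5),
\end{equation}
where
\[
V_3(u)=-\frac13\oint R(u\,dx,ux)ux,\qquad V_4(u)=-\frac14\oint(\nabla_{ux}R)(u\,dx,ux)ux .
\]
\end{lem}

\begin{proof}
For any path $y$, repeated use of the fundamental theorem of calculus gives the expansion in iterated integrals (cf.\ \cite{Ch})
\[
\phi\circ D_{\e y}=\phi+\sum_{l=1}^3\e^l\sum_{i_1,\dots,i_l}\Bigl(\int_{t_1<\dots<t_l}dy_{i_1}\cdots dy_{i_l}\Bigr)B_{i_1}\cdots B_{i_l}\phi+O(\e^4).
\]
If $y$ begins and ends at $0$, the integrals for $l=1,2,3$ are $0$, $\oint y_i\,dy_j$ and $-\oint y_iy_k\,dy_j$. For the path defining $\Psi_\e$, the two segments cancel in these line integrals. This gives \eqref{chen}.

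Let $u(\theta)=D_{\e x|_{[0,\theta]}}S_{\e x(0)}u$ and $\hat u(\theta)=S_{-\e x(\theta)}u(\theta)$. The frame $\hat u(\theta)$ comes from $u$ by developing a closed path, so $\hat u(\theta)=u+O(\e^2)$ for $0\leqslant\theta\leqslant L$. Apply Lemma \ref{center} to $r=\Pi u(\theta)$ and $W=-\e u(\theta)x(\theta)$. Here $E=0$, $c=\Pi\hat u$ and $ds=\e\,d\theta$, so
\[
\frac{dc}{d\theta}=-\frac{\e^3}3R(\hat u\dot x,\hat ux)\hat ux-\frac{\e^4}4(\nabla_{\hat ux}R)(\hat u\dot x,\hat ux)\hat ux+O(\e^5).
\]
Replacing $\hat u$ by $u$ changes the right side by $O(\e^5)$. Integration gives \eqref{drift}.
\end{proof}

\subsection{Shrinking Loops}

Let $\kappa$ be as in Theorem \ref{thm main}, and put
\begin{equation}\label{z}
\rho=\frac1\kappa,\qquad\theta(s)=\int_0^s\kappa(\sigma)\,d\sigma,\qquad z(s)=\int_0^s\dot x(\theta(\sigma))\,d\sigma .
\end{equation}
Let $r(s)=\Pi u(s)$ be a development of $z$. If $x$ has curvatures $k_i(\theta)$, then $r$ has unit speed and curvatures $\kappa(s)k_i(\theta(s))$. Define $s_k$ by $\theta(s_k)=kL$, and let
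\[
\e_k=\rho(s_k),\qquad u_k=S_{-\e_kx(0)}u(s_k).
\]
We consider only indices with $\e_k\leqslant1$.

\begin{lem}\label{discrete}
We have
\begin{equation}\label{step}
u_{k+1}=\Psi_{\e_k}(u_k)+O(\e_k-\e_{k+1}),
\end{equation}
and $d(r(s),\Pi u_k)=O(\e_k)$ for $s_k\leqslant s\leqslant s_{k+1}$. For $q>0$, the series $\sum\e_k^{q+1}$ converges if and only if $\int_0^{+\infty}\kappa^{-q}ds$ does.
\end{lem}

\begin{proof}
The frame satisfies $du/d\theta=\rho B(\dot x)$, and $\e_{k+1}\leqslant\rho\leqslant\e_k$ for $kL\leqslant\theta\leqslant(k+1)L$. Comparison with the equation $du/d\theta=\e_kB(\dot x)$ by Gronwall's inequality gives \eqref{step}. Since $ds=\rho\,d\theta$,
\[
L\e_{k+1}^{q+1}\leqslant\int_{s_k}^{s_{k+1}}\rho^q\,ds\leqslant L\e_k^{q+1}\qquad(q\geqslant0),
\]
and the other two assertions follow.
\end{proof}

The next lemma is the usual error estimate for Euler's method; compare \cite{BH}.

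\begin{lem}\label{Euler}
Let $Z$ be a smooth vector field on a closed manifold, with flow $\varphi_t$, and let $j\geqslant1$. Suppose that
\[
y_{k+1}=y_k+\e_k^jZ(y_k)+O(\e_k^{j+1}+\e_k-\e_{k+1}),
\]
and put $t_{k,l}=\sum_{k\leqslant i<l}\e_i^j$. Then $d(y_l,\varphi_{t_{k,l}}y_k)\leqslant C_T\e_k$ whenever $l\geqslant k$ and $t_{k,l}\leqslant T$.
\end{lem}

\begin{proof}
Denote this distance by $d_l$. Then $d_k=0$ and
$d_{l+1}\leqslant(1+C\e_l^j)d_l+C(\e_l^{j+1}+\e_l-\e_{l+1})$.
Hence $d_l\leqslant C\mathrm e^{CT}(T+1)\e_k$.
\end{proof}

Thanks to the following observation, we need to control the drift only over a bounded distance.

\begin{lem}\label{recur}
Let $\mathcal U\subseteq O(M)$ be open and nonempty. Suppose that there are $\eta>0$ and $k_0$ with the following property: for any initial frame, if $k\geqslant k_0$ and $u_k\in\mathcal U$, then $d(\Pi u_l,\Pi u_k)\geqslant\eta$ for some $l>k$. Then $r$ diverges for a set of initial frames of measure at least $\mu(\mathcal U)$.
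\end{lem}

\begin{proof}
Each map $u(0)\mapsto u_k$ preserves $\mu$, so each set $\{u(0):u_k\in\mathcal U\}$ has measure $\mu(\mathcal U)$. As $\mu$ is finite, the frames lying in infinitely many of these sets form a set of measure at least $\mu(\mathcal U)$. For such a frame the sequence $\Pi u_k$ is not Cauchy, and Lemma \ref{discrete} shows that $r$ diverges.
\end{proof}

\section{Spirals of Order Two}\label{s5}

Take $x(\theta)=e_1\sin\theta-e_2\cos\theta$ and $L=2\pi$. The developments of \eqref{z} are then exactly the spirals of order two with curvature $\kappa$. If $\int\kappa^{-3}ds<+\infty$, they converge by Theorem \ref{thm stable}.

\subsection{Locally Symmetric Spaces}

\begin{prop}\label{prop symmetric}
If $M$ is locally symmetric, every spiral of order two converges.
\end{prop}

\begin{proof}
We use half turns. Let $\theta(\sigma_k)=k\pi$, and put $\delta_k=\rho(\sigma_k)$ and $v_k=(-1)^ku(\sigma_k)$. Define $\Theta_\e(v)=-D_{\e x|_{[0,\pi]}}(v)$. Since $x(\theta+\pi)=-x(\theta)$, the proof of \eqref{step} gives
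\[
v_{k+1}=\Theta_{\delta_k}(v_k)+O(\delta_k-\delta_{k+1}).
\]
Consider the following equation for $y\in\R^n$ near $0$:
\begin{equation}\label{fixed}
\exp\bigl(\Theta_\e(v)y\bigr)=\exp(vy).
\end{equation}
For $\e=0$ it reads $-y=y$ in normal coordinates. By the implicit function theorem, for $v=v_0$ and small $\e$ it has a smooth solution $y(\e)$ with $y(0)=0$. Isometries commute with development, so by Proposition \ref{symmetric} the same $y(\e)$ solves \eqref{fixed} for every $v$ with $R_v=R_{v_0}$. This includes all $v_k$, because $\nabla R=0$ and $R_{-v}=R_v$.

Consequently, for large $k$ the points $c_k=\exp(v_ky(\delta_k))$ satisfy $c_{k+1}=c_k+O(\delta_k-\delta_{k+1})$, so they converge. On $[\sigma_k,\sigma_{k+1}]$ the spiral stays within $O(\delta_k)$ of $c_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}(2)}

Only necessity remains. For a frame $u$ and a tangent vector $X$ at $\Pi u$, write
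\[
\sec(u)=\langle R(ue_1,ue_2)ue_2,ue_1\rangle,\qquad
\lambda_u(X)=\langle(\nabla_XR)(ue_1,ue_2)ue_2,ue_1\rangle .
\]
The central symmetry of the circle gives $V_3=0$. Thus
\begin{equation}\label{circle step}
\Pi u_{k+1}=\Pi u_k+\e_k^4V_4(u_k)+O(\e_k^5+\e_k-\e_{k+1}).
\end{equation}
The vector $V_4(u)$ depends only on the oriented plane spanned by $ue_1,ue_2$. The projection of $(\nabla_{ux}R)(u\dot x,ux)ux$ to this plane is $\lambda_u(ux)\,u\dot x$. Hence the projection of $V_4(u)$ is
\begin{equation}\label{V4}
-\frac\pi4\bigl(\lambda_u(ue_1)\,ue_2-\lambda_u(ue_2)\,ue_1\bigr).
\end{equation}

The plane can turn by an angle of order $\e_k^2$ in one step, but its sectional curvature changes much less. Indeed, for the circle \eqref{chen} becomes $\phi\circ\Psi_\e=\phi+\pi\e^2[B_1,B_2]\phi+O(\e^4)$. With $\Omega=R_u(e_1,e_2)$, the symmetries of $R$ give
\[
(\Omega^*\sec)(u)=2\langle\Omega^2e_2,e_1\rangle+2\langle\Omega e_2,\Omega e_1\rangle=0 .
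\]
By \eqref{brackets} we have $[B_1,B_2]\sec=0$, and so
\begin{equation}\label{energy}
\sec(u_{k+1})=\sec(u_k)+O(\e_k^4+\e_k-\e_{k+1}).
\end{equation}

Consider the following condition on the metric.
\begin{itemize}
\item[(G)] There is a frame $u$ at a point $p$ such that the plane $\sigma$ spanned by $ue_1,ue_2$ is a strict local maximum of the sectional curvature among the planes of $T_pM$, and $\lambda_u$ does not vanish identically on $\sigma$.
\end{itemize}

\begin{lem}\label{G diverges}
If \textup{(G)} holds and $\int\kappa^{-3}ds=+\infty$, then the spiral diverges for a set of initial frames of positive measure.
\end{lem}

\begin{proof}
Orient $\sigma$. By \eqref{V4}, $V_4(\sigma)\neq0$, so some smooth function $\phi$ on $M$ has $d\phi(V_4(\sigma))=3$. Trivialize the bundle of oriented planes near $p$. Choose small closed balls $Q'\subseteq Q$ of different radii about $\sigma$ in the fiber, and then small closed balls $U'\subset U$ of different radii about $p$, so that for some $\delta>0$
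\[
d\phi(V_4)\geqslant2\ \text{ on }U\times Q,\qquad \sec\leqslant\sec(\sigma)-3\delta\ \text{ on }U\times(Q\setminus Q').
\]
For $n=2$ the set $Q\setminus Q'$ is empty. Let $\mathcal U$ consist of the frames whose plane is interior to $U'\times Q'$ and has curvature greater than $\sec(\sigma)-\delta$.

Suppose that $u_k\in\mathcal U$, and put $t_{k,l}=\sum_{k\leqslant i<l}\e_i^4$. While $t_{k,l}\leqslant2T$, estimates \eqref{circle step} and \eqref{energy} give
\[
d(\Pi u_l,\Pi u_k)+|\sec(u_l)-\sec(u_k)|\leqslant C(T+\e_k).
\]
Fix $T$ small and let $k$ be large. Then $\Pi u_l\in U$ and $\sec(u_l)>\sec(\sigma)-2\delta$, so the plane of $u_l$ avoids $U\times(Q\setminus Q')$. The steps $u_{l+1}-u_l$ tend to zero uniformly, so the plane cannot jump across this set, and it stays in $U\times Q'$.

Since $\sum\e_i^4=+\infty$, some $l$ has $T\leqslant t_{k,l}\leqslant2T$. For this $l$, estimate \eqref{circle step} gives
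\[
\phi(\Pi u_l)-\phi(\Pi u_k)\geqslant2T-C\e_k\geqslant T .
\]
Now apply Lemma \ref{recur}.
\end{proof}

For $n=2$, condition (G) says that $K$ is not constant, that is, $M$ is not locally symmetric. The next lemma therefore completes the proof of Theorem \ref{thm main}(2).

\begin{lem}
For $n\geqslant3$, condition \textup{(G)} holds on a $C^\infty$ open dense set of metrics.
\end{lem}

\begin{proof}
Require in addition that the maximum be nondegenerate. The resulting condition is open by the implicit function theorem.

For density, fix $p$ and a plane $\sigma$ of maximal curvature at $p$. Take normal coordinates $y$ at $p$ with $\sigma=\partial_1\wedge\partial_2$. Subtract $\zeta(y)(t+t'y_1)y_2^2\,dy_1^2$ from the metric, where $\zeta$ is a cutoff function equal to $1$ near $p$. The metric and its first derivatives at $p$ are unchanged. The curvature of each plane $\sigma'$ at $p$, viewed as a unit bivector, increases by $t\langle\sigma',\sigma\rangle^2$. Thus $\sigma$ is a nondegenerate maximum for all small $t>0$. The number $\lambda_u(\partial_1)$ increases by $t'$, so it is nonzero for arbitrarily small $t'$.
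\end{proof}

\subsection{Proof of Theorem \ref{thm surface}}

Orient the surface so that $H_2=JH_1$, where $J$ is the rotation by $\pi/2$, and work on the bundle $P$ of positive frames. By \eqref{V4},
\begin{equation}\label{surface drift}
V_4=-\tfrac\pi4J\nabla K
\end{equation}
is a vector field on $M$. By \eqref{circle step}, Lemma \ref{Euler} applies to $y_k=\Pi u_k$ with $j=4$ and $Z=V_4$.

Suppose that $y_{k_i}\to y$ with $k_i\to\infty$, and let $t>0$. Since $\sum\e_k^4=+\infty$, we can choose $l_i$ with $t_{k_i,l_i}\to t$, and then $y_{l_i}\to\varphi_ty$. So the limit set of $r$ is forward invariant under the flow of \eqref{surface drift}. This proves (1). For (2) we need the following estimate.

\begin{lem}\label{adiabatic}
For each integer $N\geqslant4$ there is a constant $C_N$ such that every spiral on the surface satisfies
\[
|K(r(s'))-K(r(s))|\leqslant C_N\Bigl(\rho(s)+\int_s^{s'}\rho^N\Bigr)\qquad(s'\geqslant s,\ \rho(s)\leqslant1).
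\]
\end{lem}

\begin{proof}
Let $X_0$ generate the rotations $\tau_t$ of the fibers of $P$, and put $X_\e=X_0+\e B_1$. The Frenet frame $F$ satisfies $dF/d\theta=X_\rho(F)$.

Let $\nu$ be the volume form on $P$ with $i_{X_0}\nu=\Pi^*dA$, where $dA$ is the area form. Call a field $Z$ \emph{exact} if $i_Z\nu$ is exact. The bracket of two divergence-free fields is exact, since $i_{[Z,Z']}\nu=d\,i_Zi_{Z'}\nu$. In particular $B_1=-[X_0,[X_0,B_1]]$ is exact. If $Z$ is exact, so is its average $\bar Z$ over the rotations, and
\[
Z-\bar Z=[X_0,W],\qquad W=\frac1{2\pi}\int_0^{2\pi}t\,\tau_t^*Z\,dt ,
\]
with $W$ divergence-free.

Suppose that $Z$ is the coefficient of $\e^k$ in a perturbation of $X_0$ with exact coefficients. Pulling back by the time $\e^k$ map of $W$ replaces $Z$ by $\bar Z$, preserves the lower coefficients, and keeps the higher ones exact. After $N$ steps we obtain diffeomorphisms $\chi_\e$, smooth in $\e$ and with $\chi_0=\mathrm{id}$, such that
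\[
\chi_\e^*X_\e=X_0+\sum_{k=1}^N\e^kZ_k+O(\e^{N+1}),
\]
where each $Z_k$ is exact and rotation invariant.

Write $i_{Z_k}\nu=d\beta_k$ with $\beta_k$ rotation invariant. Then $h_k=\beta_k(X_0)$ is a function on $M$, and
$dh_k=-i_{X_0}d\beta_k=i_{Z_k}\Pi^*dA$.
Hence $Z_k$ projects to the field $Y_k=-J\nabla h_k$.

We identify the first four of these fields. For a smooth function $\phi$ on $M$, let $\phi_\e=\phi\circ\Pi\circ S_{-\e x(0)}\circ\chi_\e$. The time $2\pi$ map of $X_\e$ is $D_{\e x|_{[0,2\pi]}}$. By \eqref{drift}, the time $2\pi$ map $\Phi_\e$ of $\sum\e^kZ_k$ therefore satisfies
\[
\phi_\e\circ\Phi_\e-\phi_\e=\e^4d\phi(V_4)+O(\e^5).
\]
Average over the rotations, which commute with $\Phi_\e$. We get functions $\bar\phi_\e=\phi+O(\e)$ on $M$, smooth in $\e$, with
\[
\bar\phi_\e\circ\exp\Bigl(2\pi\sum\e^kY_k\Bigr)-\bar\phi_\e=\e^4d\phi(V_4)+O(\e^5),
\]
where $\exp$ denotes the time one map. Comparing lowest order terms gives successively $Y_1=Y_2=Y_3=0$ and $2\pi Y_4=V_4$. Thus $8h_4-K$ is constant.

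It follows that $\sum\e^kY_k$ annihilates $K+8\sum_{k=5}^N\e^{k-4}h_k$. Let $I_\e$ be the composition of this function with $\Pi\circ\chi_\e^{-1}$. Then $I_\e=K\circ\Pi+O(\e)$ and $X_\e I_\e=O(\e^{N+1})$. Consequently
\[
\frac d{ds}I_{\rho(s)}(F(s))=O(\rho^N+|\rho'|),
\]
and integration proves the lemma.
\end{proof}

Under the assumption of (2), we may take $N$ to be an integer with $N\geqslant4$, and Lemma \ref{adiabatic} shows that $K_\infty$ exists. The limit set is connected and lies in $\{K=K_\infty\}$. If $K_\infty$ is regular, each component of this level set is one periodic orbit of \eqref{surface drift}. By forward invariance, the limit set is such a component.

Finally, $u(0)\mapsto u(s)$ preserves $\mu$. As functions of the initial frame, $K(r(s))$ and its limit $K_\infty$ therefore have the same distribution as $K\circ\Pi$. By Sard's theorem, the regular points of $K$ that lie on critical levels form a set of zero area. If the critical set also has zero area, then $K_\infty$ is regular almost everywhere. Theorem \ref{thm surface} is proved.

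\section{Spirals of Higher Order}\label{s6}

Let $m\geqslant2$. We need a loop in $\R^{2m}\subseteq\R^n$ with the prescribed curvature ratios, for which the quadratic term in \eqref{chen} vanishes and $V_3$ does not.

\subsection{Curves with Constant Radii}

Write $(y\wedge z)v=\langle y,v\rangle z-\langle z,v\rangle y$, so that $[\Omega,y\wedge z]=\Omega y\wedge z+y\wedge\Omega z$ for $\Omega\in\so(2m)$. Put
\[
\Omega_0=e_1\wedge e_2,\qquad \Omega_j=b_j\,e_{2j}\wedge e_{2j+1}+e_{2j+1}\wedge e_{2j+2}\quad(1\leqslant j<m).
\]
Let $a=\sum_ja_je_{2j}$, where $a_1=1$ and $a_{j+1}=b_ja_j$. Then $\Omega_0a=-e_1$, and $\Omega_ja=\Omega_je_1=0$ for $j\geqslant1$. On $G=SO(2m)$ consider
\begin{equation}\label{control}
\dot g=g\,\Omega(w),\qquad\Omega(w)=\Omega_0+\sum_{j=1}^{m-1}w_j\Omega_j,\qquad w_j>0 .
\end{equation}
The curve $x=-ga$ lies on the sphere $\mathbb S$ of radius $\|a\|$ and satisfies $\dot x=ge_1$. So it has unit speed, Frenet frame $g$, and curvatures
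\begin{equation}\label{ki}
k_1=1,\qquad k_{2j}=b_jw_j,\qquad k_{2j+1}=w_j .
\end{equation}

A solution of \eqref{control} on a compact interval is \emph{admissible} if $w$ is smooth and equals $(1,\dots,1)$ near both ends. Left translates and concatenations of admissible paths are admissible. We integrate forms on $\mathbb S$ along paths in $G$ through the map $x(g)=-ga$.

\begin{lem}\label{algebra}
Let $\mathfrak n\subseteq\so(2m)$ be a subspace with $\Omega_0\in\mathfrak n$ and $[\Omega_j,\mathfrak n]\subseteq\mathfrak n$ for $j\geqslant1$. Then $e_1\wedge y\in\mathfrak n$ for all $y\perp e_1$.
\end{lem}

\begin{proof}
The space of such $y$ contains $e_2$ and is invariant under each $\Omega_j$, $j\geqslant1$. Since $\Omega_je_{2j}=b_je_{2j+1}$ and $\Omega_je_{2j+1}=e_{2j+2}-b_je_{2j}$, it contains $e_3,\dots,e_{2m}$.
\end{proof}

We also record that
\begin{equation}\label{wedge}
[e_1\wedge y,e_1\wedge z]=y\wedge z\qquad(y,z\perp e_1).
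\end{equation}
The first part of the next lemma is a version, for smooth controls, of the controllability theorem for compact groups \cite{JS}.

\begin{lem}\label{loops}
$(1)$ Any two points of $G$ are joined by an admissible path.

$(2)$ If $\alpha$ is a smooth $1$-form on $\mathbb S$ with $d\alpha\not\equiv0$, then some closed admissible path based at the identity $I$ has $\oint\alpha\neq0$.
\end{lem}

\begin{proof}
(1) The endpoints of admissible paths from $I$ form a semigroup $\Sigma$. Its closure is a closed subgroup, since $G$ is compact. This subgroup contains $\exp(t\Omega(w))$ for all constant positive $w$ and $t>0$. Its Lie algebra thus contains all $\Omega_j$, and it equals $\so(2m)$ by Lemma \ref{algebra} and \eqref{wedge}. So $\Sigma$ is dense.

The conjugates of $\Omega_*=\Omega(1,\dots,1)$ span an ideal of $\so(2m)$, and this ideal is the whole algebra. For $m\geqslant3$ this follows from simplicity. For $m=2$, the $(2,3)$ and $(1,4)$ entries of an element of a proper ideal have equal absolute values, which is false for $\Omega_*$.

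Let $d=\dim G$. By density there are $g_1,\dots,g_d\in\Sigma$ such that the conjugates of $\Omega_*$ by $g_1,\ g_1g_2,\ \dots,\ g_1\cdots g_d$ form a basis. Then
\[
F(t)=g_1\exp(t_1\Omega_*)\cdots g_d\exp(t_d\Omega_*)
\]
has invertible differential at $0$. It maps a small cube $(0,\delta)^d$ diffeomorphically onto an open set $\mathcal O\subseteq\Sigma$. For each $g\in G$ the open set $g\mathcal O^{-1}$ meets $\Sigma$, so $g\in g_0\mathcal O$ for some $g_0\in\Sigma$. Hence $\Sigma=G$.

(2) Suppose that all these integrals vanish. By (1), the integral $h(g)$ of $\alpha$ along an admissible path from $I$ to $g$ does not depend on the path. The function $h$ is smooth, because $h(g_0F(t))$ is smooth in $t$. Approximating constant controls by admissible ones, we see that $\beta=x^*\alpha-dh$ vanishes on every left invariant field $\Omega(w)$.

Let $\mathfrak n$ be the space of left invariant fields on which $\beta$ vanishes identically. It contains all $\Omega_j$. If $\Omega,\Omega'\in\mathfrak n$ and $\Omega a=0$, then $dx(\Omega)=0$, and
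\[
\beta([\Omega,\Omega'])=-d\beta(\Omega,\Omega')=-(x^*d\alpha)(\Omega,\Omega')=0 .
\]
So $[\Omega,\Omega']\in\mathfrak n$, and Lemma \ref{algebra} gives $e_1\wedge z\in\mathfrak n$ for all $z\perp e_1$.

If $y$ is orthogonal to $e_1$ and $a$, then $(e_1\wedge y)a=0$. By \eqref{wedge}, $y\wedge z\in\mathfrak n$ for all $z\perp e_1$. Since $y$ ranges over a hyperplane of $e_1^\perp$, these elements span $\Lambda^2(e_1^\perp)$. Thus $\mathfrak n=\so(2m)$ and $\beta=0$. As $x:G\to\mathbb S$ is a surjective submersion, $d\alpha=0$, a contradiction.
\end{proof}

\subsection{A Loop with Zero Area}

\begin{prop}\label{zero area}
If $M$ does not have constant curvature, there is a loop $x$ of order $2m$, with curvatures of the form \eqref{ki}, such that $\oint x_i\,dx_j=0$ for all $i,j$, and $V_3\not\equiv0$.
\end{prop}

\begin{proof}
By Proposition \ref{Cartan} there is a frame $u$ with $\xi=R_u(e_1,e_2)e_3\neq0$. Let
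\[
\alpha=\langle R_u(dx,x)x,\xi\rangle ,
\]
so that $\langle V_3(u),u\xi\rangle=-\frac13\oint\alpha$ for every loop. The first Bianchi identity gives
\begin{equation}\label{dalpha}
d\alpha_x(y,z)=-3\langle R_u(y,z)x,\xi\rangle .
\end{equation}

Let $G_0\subset G$ be the finite group of diagonal matrices with entries $\gamma_i=\pm1$ such that
\[
\gamma_1\gamma_2\gamma_3=1,\qquad\gamma_4\cdots\gamma_{2m}=1 .
\]
For a $1$-form $\omega$ on $\mathbb S$, put $\bar\omega=\sum_{\gamma\in G_0}\gamma^*\omega$. A product of distinct entries that is identically $1$ on $G_0$ has $0$, $3$, $2m-3$ or $2m$ factors, and never two. Hence $\overline{x_i\,dx_j}=0$ for $i\neq j$. On the other hand, $e_1$ and $e_2$ are tangent to $\mathbb S$ at $\|a\|e_3$, and at this point \eqref{dalpha} gives
\[
d\bar\alpha(e_1,e_2)=-3\,|G_0|\,\|a\|\,\|\xi\|^2\neq0 .
\]

For each $\gamma\in G_0$ choose an admissible path $P_\gamma$ from $I$ to $\gamma$. We can arrange that
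\[
\sum_{\gamma\in G_0}\int_{P_\gamma}\bar\alpha\neq0 .
\]
Indeed, if the sum vanishes, append to $P_I$ the closed path given by Lemma \ref{loops}(2) for $\bar\alpha$.

The translates $\gamma'P_\gamma$, with $\gamma,\gamma'\in G_0$, are the edges of a connected directed graph with vertex set $G_0$. Each vertex has $|G_0|$ incoming and $|G_0|$ outgoing edges, so there is a circuit using every edge once. This circuit is a closed admissible path, and it defines a smooth loop $x$. For every $1$-form $\omega$,
\[
\oint_x\omega=\sum_{\gamma\in G_0}\int_{P_\gamma}\bar\omega .
\]
Thus $\oint\alpha\neq0$, and $\oint x_i\,dx_j=0$ for $i\neq j$. For $i=j$ the form is exact.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}(1)}

A spiral has $\rho_j=a_j/\kappa$ and $\kappa_{2m}=0$. Its radii decrease to zero, so sufficiency follows from Theorem \ref{thm stable}(1).

Suppose that $M$ does not have constant curvature and $\int\kappa^{-2}ds=+\infty$. Use the loop of Proposition \ref{zero area} in \eqref{z}. By \eqref{ki}, all developments are spirals with the given data. They have the same curvature functions, and the ratios $\kappa_i/\kappa=k_i(\theta)$ are positive and periodic in $\theta$.

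The quadratic term in \eqref{chen} vanishes, so
\[
\Psi_\e(u)=u+\e^3Z(u)+O(\e^4)
\]
for a smooth vector field $Z$ on $O(M)$. By \eqref{drift}, $\Pi_*Z=V_3\not\equiv0$. Hence there are $T,\eta>0$ and a nonempty open set $\mathcal U$ such that the flow of $Z$ satisfies $d(\Pi\varphi_Tu,\Pi u)\geqslant2\eta$ on $\mathcal U$.

By \eqref{step}, Lemma \ref{Euler} applies to the frames $u_k$ with $j=3$. Since $\sum\e_k^3=+\infty$, for each large $k$ there is $l>k$ with $|t_{k,l}-T|\leqslant\e_k^3$. Then $u_l=\varphi_Tu_k+O(\e_k)$, uniformly in the initial frame. So $u_k\in\mathcal U$ implies $d(\Pi u_l,\Pi u_k)\geqslant\eta$ for all large $k$. By Lemma \ref{recur}, the spiral diverges for a set of initial frames of positive measure. Theorem \ref{thm main} is proved.

\section{Examples}\label{s7}

\subsection*{Example 1 (Theorem \ref{thm main})}

Let $\kappa(s)=(1+s)^\beta$ with $\beta>0$. On a round sphere, all spirals with this first curvature converge. On a two-dimensional ellipsoid that is not a sphere, they all converge exactly when $\beta>\frac13$. The product $S^2\times S^2$ of round spheres is symmetric but does not have constant curvature. There the spirals of order two converge for every $\beta$, while those of order four all converge exactly when $\beta>\frac12$.

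\subsection*{Example 2 (Theorems \ref{thm stable} and \ref{thm surface})}

On a closed oriented surface, consider a charged particle in a uniform magnetic field with nonlinear damping:
\[
\nabla_t\dot r=J\dot r-\|\dot r\|^{\alpha}\dot r\qquad(\alpha\geqslant0).
\]
This is an autonomous system on $TM$, and every $(p,0)$ is an equilibrium. Along any other solution, the speed $v$ satisfies $\dot v=-v^{1+\alpha}$ and decreases from $v_0$ to $0$. The curvature is $\kappa=1/v$, so
\[
\int\kappa^{-N}ds=\int_0^{v_0}v^{N-\alpha}\,dv .
\]

If $\alpha<4$, then $\Gamma(r)$ is finite and tends to $0$ with $v_0$. By Theorem \ref{thm stable}(1), every motion converges and every equilibrium is stable, whatever the metric.

Now let $\alpha\geqslant4$, and let $K$ be a Morse function. Every nonconstant motion is a spiral satisfying both integral assumptions of Theorem \ref{thm surface}. So almost every motion accumulates on an entire closed level curve of $K$, although its speed tends to zero. Moreover, \emph{$(p,0)$ is stable if and only if $p$ is a local extremum of $K$.}

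To see this, apply Lemma \ref{adiabatic} with $N\geqslant\alpha$. It gives $|K(r(t))-K(r(0))|\leqslant Cv_0$ for $v_0\leqslant1$. A slow motion starting near a strict extremum therefore cannot cross a fixed small circle about it. Conversely, by Lemmas \ref{discrete} and \ref{Euler}, as $v_0\to0$ the motion follows any fixed finite piece of the orbit of $-J\nabla K$ through $r(0)$ with error $O(v_0)$. If $p$ is a regular point or a saddle, there are such orbits that start arbitrarily close to $p$ and leave a fixed neighborhood of it. Hence $(p,0)$ is unstable.

\section{Conclusion}\label{s8}

On a closed Riemannian manifold, unbounded increase of the first curvature does not in general force a spiral to converge. Outside constant curvature, the exact condition for the convergence of all spirals with given data is $\int\kappa^{-3}ds<\infty$ on surfaces, and $\int\kappa^{-2}ds<\infty$ for every order $2m\geqslant4$. The same integrals enter a sufficient condition for the stability of nonlinear systems.

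Two questions remain. For spirals of order two in dimension $n\geqslant3$, we have proved necessity only under condition (G), and we do not know whether it holds on every closed manifold that is not locally symmetric. We also do not know whether the growth assumption in Theorem \ref{thm surface}(2) can be removed.

\end{document}
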